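\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{How often is the Laplace transform\\ of a L\'evy process small?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Laplace transform of white noise on $[0,1]$ has small deviation rate
$|\log\eps|^3$ in the supremum norm. We determine how far this law extends to
L\'evy noise. For every L\'evy process with a Gaussian part or an infinite
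L\'evy measure, we find the exact logarithmic asymptotics of the largest
probability of an $\eps$-ball, and of the centered ball if the process is
symmetric. The answer is given by an extremal problem for Blaschke products.
For $\alpha$-stable noise it is $\alpha|\log\eps|^3/(3\pi^2)$. Every rate
$|\log\eps|^\beta$ with $0<\beta\le3$ occurs without changing the covariance,
and there is a phase transition at $\beta=2$.
\end{abstract}

\section{Introduction}

Let $X$ be a real L\'evy process with Gaussian coefficient $\sigma^2$ and
L\'evy measure $\Pi$, not both zero. By its Laplace transform we mean the
random function
\begin{equation}\label{Y}
Y(t)=\int_0^1e^{-ts}\,dX(s)=e^{-t}X(1)+t\int_0^1e^{-ts}X(s)\,ds,\qquad t\ge0.
\end{equation}
Its paths are analytic and belong to the space $C_0[0,\infty)$, which we equip
with the supremum norm $\|\cdot\|$. If $X$ is a subordinator with infinite
L\'evy measure, then $Y/Y(0)$ is the Laplace transform of a random probability
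measure on $[0,1]$. Throughout, $L=|\log\eps|$.

When $X$ is a standard Brownian motion, $Y$ is Gaussian and
\begin{equation}\label{cov}
\EE\,Y(t)Y(s)=\frac{1-e^{-t-s}}{t+s}.
\end{equation}
Gao, Li and Wellner \cite{GLW} met this process while computing the metric
entropy of bounded completely monotone functions, and proved that
$-\log\PP(\|Y\|\le\eps)\asymp L^3$. The cubic law was carried over to a family
of self-similar Gaussian processes in \cite{AGKLS}. Recently Letwin and Sawhney
\cite{LS} showed that the same probability governs the lower envelope of the
maximum of a random Littlewood polynomial on $[-1,1]$. They also found the
constant:
\begin{equation}\label{LS}
-\log\PP(\|Y\|\le\eps)=\frac{2}{3\pi^2}L^3+O\big(L^{5/2}\sqrt{\log L}\big).
\end{equation}

Every centered L\'evy process with $\EE X(1)^2=1$ produces the covariance
(\ref{cov}), so one may ask how far the cubic law extends. The proofs just cited
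rest on Gaussian tools, namely the entropy relation of Kuelbs and Li \cite{KL},
the correlation inequality and the Karhunen--Lo\`eve expansion. Parts of the
entropy method are available for stable processes with polynomial rates
\cite{LL,ALL}, and the small deviations of $X$ itself were studied in general by
Aurzada and Dereich \cite{AD}. We know of no earlier two-sided estimate for $Y$
with symmetric non-Gaussian stable noise.

Here we treat all L\'evy processes at once. Without symmetry the centered ball
may have probability zero, so we work with the concentration function
$$
Q(\eps)=\sup_{f\in C_0[0,\infty)}\PP(\|Y-f\|\le\eps).
$$
The process enters only through
$$
h(r)=\frac{\sigma^2}{r^2}+\int\min\Big(1,\frac{x^2}{r^2}\Big)\Pi(dx),
\qquad h(\infty)=0.
$$
For symmetric $X$, this function is the order of the small deviation rate of $X$
\cite[Corollary 2.1]{AD}. For a finite set $S\subset(0,\infty)$, possibly empty,
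define its Blaschke product and its energy by
$$
B_S(s)=\prod_{a\in S}\frac{s-a}{s+a},\qquad
\cE(S)=\sum_{a,a'\in S,\ a<a'}\log\frac{a'+a}{a'-a},
$$
and put
$$
J(\eps)=\inf_S\left\{\cE(S)+\int_0^1h\Big(\frac{\eps}{|B_S(s)|}\Big)ds\right\}.
$$
Our main theorem needs no moment or regularity condition on $\Pi$.

\begin{theorem}\label{main}
There are universal constants $h_0$ and $C$ such that, whenever
$h(\eps)\ge h_0$, we have $J(\eps)\ge2$ and
$$
\big|\log Q(\eps)+J(\eps)\big|\le C\,J(\eps)^{2/3}\log J(\eps).
$$
If $X$ is symmetric, the same holds with $\PP(\|Y\|\le\eps)$ in place of
$Q(\eps)$.
\end{theorem}

To evaluate $J$, let $V=V(\eps)$ be the positive solution of
$h(\eps e^V)=V^2$, and let
$$
\Psi=\Psi(\eps)=\int_0^Vv\log\frac{h(\eps e^v)}{v^2}\,dv .
$$

\begin{theorem}\label{explicit}
If $h(\eps)\ge h_0$, then $C^{-1}\Psi\le-\log Q(\eps)\le C\Psi$ and
$$
\Big|\log Q(\eps)+\frac{2}{\pi^2}\Psi\Big|\le CV^2\log\frac{4\Psi}{V^2},
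$$
with $C$ universal. If $X$ is symmetric, the same holds for
$\PP(\|Y\|\le\eps)$.
\end{theorem}

For a fixed process these estimates have the following consequences.

\begin{corollary}\label{rates}
Assume that $\sigma^2>0$ or $\Pi(\RR)=\infty$, and let $\eps\to0$. Then
$-\log Q(\eps)\sim J(\eps)$, and the statements below hold with implied constants
depending on $X$. For symmetric $X$, one may replace $Q(\eps)$ by
$\PP(\|Y\|\le\eps)$ throughout.

(i) We have
$$
-\log Q(\eps)=\frac2{\pi^2}\int_0^L(L-y)\log h(e^{-y})\,dy+O(L^2\log L).
$$
In particular, if $\log h(r)/|\log r|\to\alpha$ as $r\to0$, then
$-L^{-3}\log Q(\eps)\to\alpha/(3\pi^2)$.

(ii) The cubic law $-\log Q(\eps)\asymp L^3$ holds if and only if
$$\liminf_{r\to0}\frac{\log h(r)}{|\log r|}>0.$$
In all cases $-\log Q(\eps)\le(2/(3\pi^2)+o(1))L^3$.

(iii) If $h(r)\sim\gamma|\log r|^a$ as $r\to0$, with $a,\gamma>0$, then
$$
-\log Q(\eps)\ \begin{cases}
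\ \sim\ \gamma L^a,& a<2,\\
\ \asymp\ L^2,& a=2,\\
\ \sim\ (a-2)\pi^{-2}L^2\log L,& a>2.
\end{cases}
$$

(iv) For every $0<\beta\le3$ there is a symmetric L\'evy process with bounded
jumps for which (\ref{cov}) holds and $-\log\PP(\|Y\|\le\eps)\asymp L^\beta$.
\end{corollary}

Thus Brownian motion is extremal. For every $\alpha$-stable process,
$0<\alpha\le2$, part (i) gives $\alpha L^3/(3\pi^2)+O(L^2\log L)$. At $\alpha=2$
this improves the remainder in (\ref{LS}).

We also obtain an answer to the counting question of \cite{GLW} for random
probability measures on $[0,1]$, with the supremum norm in place of the $L^p$
norms used there. Write $N(\eps,\cF)$ for the least number of closed
$\eps$-balls that cover $\cF\subset C_0[0,\infty)$.

\begin{corollary}\label{entropy}
Let $X$ be a subordinator with $\log h(r)/|\log r|\to\alpha>0$ as $r\to0$. Every
Borel set $\cF$ with $\PP(Y/Y(0)\in\cF)>0$ satisfies
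$$
\liminf_{\eps\to0}\frac{\log N(\eps,\cF)}{|\log\eps|^3}\ge\frac{\alpha}{3\pi^2}.
$$
For each $p<1$ there is a compact set $\cF$ with $\PP(Y/Y(0)\in\cF)\ge p$ for
which the limit exists and equality holds.
\end{corollary}

Section 2 estimates $J$. In Section 3 we bound $-\log Q$ from above by an explicit
covering. Section 4 reduces the opposite bound to a question about an auxiliary
Gaussian process. Section 5 answers it with Cauchy determinants, whose nodes are
chosen from the sample path. The corollaries are derived in Section 6.

The plan of pairing a covering with a Cauchy determinant comes from \cite{GLW},
where the nodes are deterministic. We also borrow the removal of large jumps
(as in \cite{AD}), Esseen's Fourier approach to concentration functions
\cite{Es}, weighted Fekete sets \cite{ST}, Newman's products with geometrically
spaced zeros \cite{Ne}, and the Takenaka--Malmquist expansion \cite{Wa}.

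\section{Energy of Finite Sets}

In Sections 2--5 we replace $X$ by $X/\eps$, so that $\eps=1$, and we write
$J=J(1)$. The letters $c,C$ denote positive universal constants, and $h_0$ is
taken as large as the argument requires. Set
$$
H(v)=h(e^v),\qquad\lambda=\lceil\log h(1)\rceil .
$$
The function $h$ is positive, continuous and nonincreasing, and $r^2h(r)$ is
nondecreasing. Hence
\begin{equation}\label{lip}
H(v')\le H(v)\le e^{2(v'-v)}H(v'),\qquad v\le v'.
\end{equation}
Also $J(\cdot)$ is nonincreasing, and the choice $S=\emptyset$ gives
$J\le h(1)\le e^\lambda$.

We pass to the variable $u=-\log s$. Let
$$
\varphi(y)=-\log\tanh\frac{|y|}2=2\sum_{k\ge1\ {\rm odd}}\frac{e^{-k|y|}}k,
\qquad \kappa=\int_\RR\varphi=\frac{\pi^2}2 .
$$
This kernel decreases in $|y|$, has a logarithmic singularity at $0$, and is at
most $Ce^{-|y|}$ for $|y|\ge1$. If $A=\{-\log a:a\in S\}$, then $\cE(S)$ is the
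sum of $\varphi(y-y')$ over the unordered pairs in $A$, and we also denote it by
$\cE(A)$. Moreover $-\log|B_S(e^{-u})|$ equals
$U_A(u):=\sum_{y\in A}\varphi(u-y)$. Therefore
$$
J(e^x)=\inf_A\Big\{\cE(A)+\int_0^\infty e^{-u}H(U_A(u)+x)\,du\Big\}.
$$

\begin{lemma}\label{count}
Let $A\subset\RR$ have $n\ge1$ points.

(i) If $A$ lies in an interval of integer length $\ell\ge1$, then
$n\le\ell+C\sqrt{\ell\,\cE(A)}$.

(ii) $\int_\RR U_A^2\le\pi^2\cE(A)+Cn\log(n+1)$.
\end{lemma}

\begin{proof}
If the $j$th unit subinterval holds $n_j$ points, then
$\cE(A)\ge\frac12\varphi(1)\sum_j(n_j-1)_+^2$. The Cauchy--Schwarz inequality
gives (i).

For (ii), let $\tilde\varphi$ be the part of the series for $\varphi$ with
$k\le n^4$, and let $\tilde U(u)=\sum_{y\in A}\tilde\varphi(u-y)$. The Fourier
transform of $\tilde\varphi$ takes values in $[0,\kappa]$. By Plancherel's
theorem,
$$
\|\tilde U\|_2^2\le\kappa\sum_{y,y'\in A}\tilde\varphi(y-y')
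\le2\kappa\,\cE(A)+Cn\log(n+1).
$$
Finally, $\|U_A-\tilde U\|_2\le2n\sum_{k>n^4}k^{-3/2}\le C/n$ and
$\|U_A\|_2+\|\tilde U\|_2\le Cn$. So the squared norms differ by at most $C$.
\end{proof}

\begin{lemma}\label{discrete}
Let $f$ be measurable with compact support, and $0\le f\le K$ where $K\ge2$.
There is a finite set $A$ with $\cE(A)\le\frac\kappa2\|f\|_2^2$ and
$U_A\ge\varphi*f-C\log K$ on $\RR$.
\end{lemma}

\begin{proof}
Cut $\RR$ into consecutive intervals $I_1,\dots,I_{n+1}$ such that $f$ has
integral $1$ over each of the first $n$ and less than $1$ over the last. For
$j\le n$, choose independently a point of $I_j$ with density $f$. The expected
energy is at most $\frac12\int f\,(\varphi*f)\le\frac\kappa2\|f\|_2^2$. Fix an
outcome $A$ obeying this bound.

Let $u\in I_i$. For $j\ge i+2$, the point chosen in $I_{j-1}$ contributes at
least as much to $U_A(u)$ as $I_j$ does to $\varphi*f(u)$. For $j\le i-2$ the
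same is true of the point in $I_{j+1}$. The three remaining intervals contribute
at most $K\int_{|y|<1/K}\varphi+3\varphi(1/K)\le C\log K$.
\end{proof}

The next lemma localizes a nearly optimal set and bounds the cost of shrinking
the radius.

\begin{lemma}\label{shift}
Let $x\ge0$, $T\ge1$ and $n_T=\sqrt{\lambda(J+1)}+\lambda T$. There is a set
$A\subset[-2\lambda,2\lambda]$ with $|A|\le Cn_T$ and
$$
\cE(A)+\int_0^{2\lambda}e^{-u}H(U_A(u)+x-T)\,du\le J(e^x)+CTn_T .
$$
\end{lemma}

\begin{proof}
Let $A_0$ come within $1$ of the infimum defining $J(e^x)$, so that
$\cE(A_0)\le J+1$. Put $A_1=A_0\cap[-2\lambda,2\lambda]$. By
Lemma~\ref{count}(i), $|A_1|\le Cn_T$, and each unit interval holds at most
$C\sqrt{J+1}$ points of $A_0$. Hence on $[0,\lambda]$,
$$
U_{A_0}-U_{A_1}\le C\sqrt{J+1}\,e^{-\lambda}\le C_1 .
$$
Let $A_2$ be the part in $[0,2\lambda]$ of a uniformly shifted lattice of spacing
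$1/(KT)$. If the universal constant $K$ is large enough, then
$U_{A_2}\ge(KT-1)\varphi(1)\ge T+C_1$ on $[0,2\lambda]$. Also
$|A_2|\le C\lambda T$ and
$$
\cE(A_2)\le|A_2|\sum_{k\ge1}\varphi\big(k/(KT)\big)\le C\lambda T^2.
$$
The mean of $\sum_{y\in A_1}U_{A_2}(y)$ is at most $\kappa KT|A_1|$. So for some
shift, $A=A_1\cup A_2$ is a disjoint union with $\cE(A)\le\cE(A_0)+CTn_T$.
On $[0,\lambda]$ we have $U_A-T\ge U_{A_0}$. On $[\lambda,2\lambda]$ we have
$U_A-T\ge0$, and that part of the integral is at most $e^{-\lambda}H(0)\le1$.
\end{proof}

\begin{proposition}\label{JPsi}
Let $R=V^2\log(4\Psi/V^2)$. Then $\Psi^{2/3}\log\Psi\le CR$, $R\le4\Psi$, and
$$
\frac2{\pi^2}\Psi-C\Psi^{2/3}\log\Psi\le J\le\frac2{\pi^2}\Psi+CR .
$$
Moreover,
\begin{equation}\label{sizes}
c\Psi\le J\le C\Psi,\qquad\lambda\le CJ^{1/3},\qquad V^2\le CJ .
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{lip}), $V^2\le H(v)\le V^2e^{2(V-v)}$ on $[0,V]$. Thus
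$V^2/2\le\Psi\le V^2/2+V^3/3$. For $0<v\le\frac18\log H(0)$ we have
$$\log(H(v)/v^2)\ge\log H(0)-4v\ge\tfrac12\log H(0),$$
and so $\Psi\ge c\lambda^3$. In particular $\Psi$ and $V$ are large,
$\Psi\le V^3$, $\lambda\le CV$, and $\rho=2\Psi/V^2$ lies in $[1,V]$. Now
$R=V^2\log2\rho\le4\Psi$, and
\begin{equation}\label{R}
\tfrac13\Psi^{2/3}\log\Psi\le\sqrt{V\Psi}\,\log V
\le V^2\sqrt{\rho/V}\,\big(\log\rho+\log(V/\rho)\big)\le CR .
\end{equation}
For $u\ge0$, define $w(u)>0$ by $H(w)=e^uw^2$. Then $w$ decreases from $w(0)=V$,
and Fubini's theorem gives $\int_0^\infty w^2=2\Psi$.

We first bound $J$ from above. Take $d=\log\rho+C$ with $C$ so large that
$\int_{-d}^d\varphi\ge\kappa/(1+1/\rho)$. Let $T=C\log V$ be the loss in
Lemma~\ref{discrete} for $K=V$, and put
$$
f(u)=\frac{1+1/\rho}{\kappa}\,\big[w((u-2d)_+)+T\big]\,\II(-d\le u\le\lambda+d).
$$
Then $f\le V$, and $\varphi*f(u)\ge w((u-d)_+)+T$ on $[0,\lambda]$. The set $A$
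given by Lemma~\ref{discrete} therefore satisfies
$$
\int_0^\infty e^{-u}H(U_A)\,du\le H(V)+e^{-d}\int_0^\infty w^2+1\le2V^2+1
$$
and
$$
\cE(A)\le\frac{(1+1/\rho)^2}{\pi^2}
\Big(\sqrt{2\Psi+3dV^2}+T\sqrt{\lambda+2d}\Big)^2\le\frac2{\pi^2}\Psi+CR .
$$
The last step uses $dV^2\le CR$, $\lambda+2d\le CV$, $\Psi/\rho=V^2/2$ and
(\ref{R}). This proves the upper bound, and hence $J\le C\Psi$.

For the lower bound, take $A$ from Lemma~\ref{shift} with $x=0$ and $T=1$. Here
$n_1\le C\Psi^{2/3}$, and the integral of $e^{-u}H(U_A)$ over $u>2\lambda$ is at
most $1$. By Lemma~\ref{count}(ii),
$$
J+C\Psi^{2/3}\log\Psi\ge\int_0^\infty\Big(\frac{U_A^2}{\pi^2}+e^{-u}H(U_A)\Big)du .
$$
Where $U_A\ge w$, the first term is at least $w^2/\pi^2$. Elsewhere the second
term is at least $w^2$. So the integral is at least $2\Psi/\pi^2$. Since $\Psi$
is large, (\ref{sizes}) follows.
\end{proof}

By this proposition, $J$ is large when $h_0$ is large, and
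Theorem~\ref{explicit} is a consequence of Theorem~\ref{main}.

\section{Upper Bound Estimate}

Put $m=\lceil J\rceil$ and $s_0=e^{-2\lambda}$. Divide $[s_0,1]$ into
$2\lambda m$ \emph{windows} of the form $[s,e^{1/m}s]$, and each window into
$m^{10}$ \emph{cells} of equal length. By (\ref{sizes}) there are at most $m^{12}$
cells. Each cell $I$ satisfies $c\,sm^{-11}\le|I|\le Csm^{-11}$ for $s\in I$.

Both halves of the proof use the fact that the cells near the zeros of a
polynomial are negligible. Recall Markov's inequality \cite{BE}: a real polynomial
$p$ of degree at most $d$ satisfies $\max_W|p'|\le2d^2|W|^{-1}\max_W|p|$ on every
compact interval $W$.

\begin{lemma}\label{cells}
Let $W$ be a window and $p\ne0$ a real polynomial of degree at most $d=m^2$. Call
a cell $I\subset W$ \emph{regular} if every complex zero of $p$ is at distance at
least $2d|I|$ from $I$. On a regular cell, $|p'|\le|p|/(2|I|)$ and
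$\max_I|p|\le2\min_I|p|$. For every nondecreasing $\Theta\ge0$,
$$
\sum_{I\subset W}\Theta\big(\max_I|p|\big)
\le\Big(1+\frac1m\Big)\sum_{I\subset W\ {\rm regular}}\Theta\big(2\min_I|p|\big).
$$
\end{lemma}

\begin{proof}
The claims about a regular cell follow from $p'/p=\sum_z(s-z)^{-1}$, where $z$
runs over the zeros. At most $d(4d+2)\le6d^2$ cells are irregular. By Markov's
inequality, $2|p|\ge\max_W|p|$ on a subinterval of length $|W|/(4d^2)$. This
subinterval contains at least $m^{10}/(4d^2)-2-6d^2\ge m^{10}/(8d^2)$ regular
cells. Hence the irregular cells contribute at most $48d^4/m^{10}\le1/m$ times the
sum on the right.
\end{proof}

If $|S|\le m$, the denominator of $B_S$ varies by a factor of at most $e$ on a
window. Applying the lemma to the numerator and using $2e<6$, we get
\begin{equation}\label{blaschke}
\sum_I|I|\,\Theta\big(\max_I|B_S|\big)
\le\Big(1+\frac1m\Big)\sum_I|I|\,\Theta\big(6\min_I|B_S|\big),
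\end{equation}
where the sums run over all cells.

\begin{proposition}\label{cover}
There are numbers $D,\Lambda\ge0$ with $D+\Lambda\le J+CJ^{2/3}\log J$ and the
following property. Let $0<\theta\le1$, and take any L\'evy process with Gaussian
coefficient $\theta\sigma^2$ and L\'evy measure $\theta\Pi$. Then some union of at
most $e^D$ closed balls of radius $1/2$ contains its Laplace transform with
probability at least $(1-C/J)e^{-\theta\Lambda}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{shift} with $x=0$ and $T=17\log m$. In view of (\ref{sizes}), it
gives a set $S\subset[s_0,1/s_0]$ with $n=|S|\le CJ^{2/3}\le m$ and
$$
\cE(S)+\int_{s_0}^1h\big(m^{-17}/|B_S|\big)\,ds\le J+CJ^{2/3}\log J .
$$
For $s$ in a cell $I$, put $\bar B(s)=\max_I|B_S|$ and $b(s)=6m^{-17}/\bar B(s)$.
For $s<s_0$, put $b(s)=1$. Let $\Lambda=\int_0^1h(b(s))\,ds$. By
(\ref{blaschke}) with $\Theta(y)=h(6m^{-17}/y)$,
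\begin{equation}\label{budget}
\cE(S)+\Lambda\le J+CJ^{2/3}\log J\le2m .
\end{equation}

Consider the event that at no time $s\le1$ does the process make a jump of modulus
larger than $b(s)$. Its probability is at least $e^{-\theta\Lambda}$. By the
L\'evy--It\^o decomposition, on this event the process equals a deterministic
piecewise linear function plus a centered process $M$ with independent increments.
The process $M$ is independent of the event, and its variance has density at most
$b(s)^2h(b(s))$. So it suffices to cover $\int_0^1e^{-ts}dM(s)$ with probability
$1-C/J$. For bounded $g$, (\ref{budget}) gives
\begin{equation}\label{var}
\EE\Big|\int_{s_0}^1g\,dM\Big|^2\le72\,m^{-33}\sup_{[s_0,1]}|g/\bar B|^2 .
\end{equation}

Integration by parts shows that
$|\int_0^{s_0}e^{-ts}dM(s)|\le\sup_{s\le s_0}|M(s)|$ for all $t\ge0$. By
Kolmogorov's inequality, the right side exceeds $1/8$ with probability at most
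$64s_0h(1)\le64/J$.

To handle $[s_0,1]$, we order $S$. Let $S_1=S$. Given $S_k$, let $a_k\in S_k$
maximize $1/|B_{S_k\setminus\{a\}}(a)|$, call the maximum $q_k\ge1$, and put
$S_{k+1}=S_k\setminus\{a_k\}$. Each pair in $S$ is counted once, so
\begin{equation}\label{product}
q_1\cdots q_n=e^{\cE(S)} .
\end{equation}
Write $B_k=B_{\{a_1,\dots,a_k\}}$ and $B_0=1$. We claim that
\begin{equation}\label{claim}
|B_{k-1}|\le m^{15}q_k\bar B\quad\hbox{on }[s_0,1].
\end{equation}
Expanding $1/B_{S_k}$ in partial fractions and multiplying by $B_S$ yields
$$
B_{k-1}(s)=B_S(s)+\sum_{a\in S_k}\frac{2a}{s+a}\,
\frac{B_{S\setminus\{a\}}(s)}{B_{S_k\setminus\{a\}}(a)} .
$$
So (\ref{claim}) follows once we know that
$|B_{S\setminus\{a\}}(s)|\le Cm^{13}\bar B(s)$. If $a>3s$, this holds because
$(a+s)/(a-s)\le2$. Otherwise, let $I$ be the cell of $s$, let $a^*$ be the point of
$I$ nearest to $a$, and let $P(y)=\prod_{a'\in S\setminus\{a\}}(y-a')$. The mean
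value theorem and Markov's inequality, applied to $(y-a^*)P(y)$, give
$$
|P(s)|\le\frac{2n^2}{|I|}\max_{y\in I}|(y-a^*)P(y)|
\le\frac{2n^2}{|I|}\max_{y\in I}|(y-a)P(y)| .
$$
Thus $|B_{S\setminus\{a\}}(s)|\le2en^2(s+a)|I|^{-1}\bar B(s)\le Cm^{13}\bar B(s)$,
and the claim is proved.

Next, for $s>0$ and $t\ge0$, Cauchy's formula in the right half-plane reads
$$
e^{-ts}=\frac{1+s}{2\pi}\int_\RR\frac{e^{-ity}\,dy}{(1+iy)(s-iy)} .
$$
Summing the differences $B_{k-1}(s)/B_{k-1}(z)-B_k(s)/B_k(z)$ gives
$$
\frac1{s-z}=\frac{B_S(s)}{B_S(z)(s-z)}
-\sum_{k=1}^n\frac{2a_kB_{k-1}(s)}{(s+a_k)(z+a_k)B_k(z)} .
$$
Insert this with $z=iy$ and integrate against $dM$. The integrals can be
interchanged after an integration by parts in $s$, and we obtain
$$
\int_{s_0}^1e^{-ts}dM(s)=\sum_{k=1}^n\eta_kf_k(t)+r(t),
$$
where
\begin{align*}
\eta_k&=\int_{s_0}^1\frac{2a_k(1+s)}{s+a_k}B_{k-1}(s)\,dM(s),\\
f_k(t)&=-\frac1{2\pi}\int_\RR\frac{e^{-ity}\,dy}{(1+iy)(a_k+iy)B_k(iy)},\\
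r(t)&=\frac1{2\pi}\int_\RR\frac{e^{-ity}}{(1+iy)B_S(iy)}
\int_{s_0}^1\frac{(1+s)B_S(s)}{s-iy}\,dM(s)\,dy .
\end{align*}
The $f_k$ are real functions in $C_0[0,\infty)$. We have $|B_k(iy)|=1$ and
$$
\frac1{2\pi}\int_\RR\frac{dy}{|1+iy|\,|s_0+iy|}\le C\lambda\le m .
$$
Hence $\|f_k\|\le m$. By (\ref{var}) and (\ref{claim}), we also have
$\EE\|r\|\le Cm^{-15}$ and $\EE\eta_k^2\le Cm^{-3}q_k^2$.

Consequently, with probability at least $1-C/J$, all $|\eta_k|\le q_k$ and
$\int_0^1e^{-ts}dM(s)$ is within $1/4$ of $\sum_k\eta_kf_k$. Rounding each
$\eta_k$ to a multiple of $1/(4m^2)$ moves this sum by at most $1/4$. By
(\ref{product}), the number of rounded sums is at most
$e^D:=(11m^2)^ne^{\cE(S)}$. The bound on $D+\Lambda$ follows from (\ref{budget})
and $n\le CJ^{2/3}$.
\end{proof}

Taking $\theta=1$ and the most likely ball, we get
$Q(1)\ge\frac12e^{-D-\Lambda}$. If $X$ is symmetric, then $Y$ has the law of
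$Y'-Y''$, where $Y'$ and $Y''$ are independent copies of the Laplace transform of
$X(\cdot/2)$. Take $\theta=1/2$, split the union of balls into at most $e^D$
disjoint sets of diameter at most $1$, and let $p_i$ be their probabilities under
$Y'$. Then
$$
\PP(\|Y\|\le1)\ge\sum_ip_i^2\ge e^{-D}\Big(\sum_ip_i\Big)^2
\ge\tfrac14e^{-D-\Lambda}.
$$
This proves one half of Theorem~\ref{main}.

\section{An Auxiliary Gaussian Process}

Let $t_k=e^{k/m^3}$ for $|k|\le m^6$, and let $\nu=2m^6+1$. With standard normal
variables $\xi_k$, independent of each other and of $X$, define
$$
G(s)=\nu^{-1/2}\sum_k\xi_ke^{-t_ks},\qquad
Z(s)=2m^{-3/2}\sum_k\xi_k\,t_ks\,e^{-t_ks}.
$$
Thus $Z(s)=-2(\nu/m^3)^{1/2}sG'(s)$. Put
$\psi(y)=\sigma^2y^2/2+\int(1-\cos xy)\,\Pi(dx)$. For every $f$,
\begin{align*}
e^{-1/2}\,\PP(\|Y-f\|\le1)
&\le\EE\exp\Big(-\frac1{2\nu}\sum_k(Y-f)(t_k)^2\Big)\\
&=\EE\exp\Big(\frac i{\sqrt\nu}\sum_k\xi_k\,(Y-f)(t_k)\Big).
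\end{align*}
Now $\nu^{-1/2}\sum_k\xi_kY(t_k)=\int_0^1G\,dX$. Conditioning on the $\xi_k$ and
taking moduli in the L\'evy--Khintchine formula gives
\begin{equation}\label{dual}
Q(1)\le e^{1/2}\,\EE\exp\Big(-\int_0^1\psi(G(s))\,ds\Big).
\end{equation}

We bound the exponent in terms of the values of $Z$ at the left endpoints $s_I$
of the cells. Let $\tau=e^{-m^2}$ and $\Omega=\{\max_k|\xi_k|\le m\}$. Note that
$\PP(\Omega^c)\le2\nu e^{-m^2/2}\le e^{-m}$.

\begin{lemma}\label{osc}
On $\Omega$,
$$
\int_0^1\psi(G)\,ds\ge\Big(1-\frac2m\Big)\sum_I|I|\,
h\Big(\frac{m^{15}}{|Z(s_I)|}\Big)\,\II(|Z(s_I)|\ge\tau).
$$
\end{lemma}

\begin{proof}
Fix a window $W$ with left endpoint $a$. On the complex disc $|z-a|\le a/2$ we
have $|tze^{-tz}|\le1$ for all $t>0$, so $|Z(z)|\le m^6$ there. Let $p$ be the
Taylor polynomial of $Z$ at $a$ of degree $m^2$. Since $|W|\le2a/m$, Cauchy's
estimates give
$$
|Z(s)-p(s)|+s|Z'(s)-p'(s)|\le\tau^2,\qquad s\in W.
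$$
If $p=0$, the cells in $W$ contribute nothing to the sum, so assume $p\ne0$.

Let $I\subset W$ be a regular cell with $p_I:=\min_I|p|\ge\tau/4$. By
Lemma~\ref{cells}, $|Z|\ge p_I/2$ and $|Z'|\le2p_I/|I|$ on $I$. Hence both the
maximum modulus and the total variation of $1/G'=-2(\nu/m^3)^{1/2}s/Z$ on $I$ are
at most $Cm^{3/2}m^{11}|I|/p_I$. Put $\delta=p_Im^{-13}$. An integration by parts,
as in van der Corput's lemma, gives
$$
g(x):=\frac1{|I|}\int_I\big(1-\cos xG(s)\big)ds\ge1-\frac1{|x|\delta},
\qquad x\ne0 .
$$
So $g(x)\ge1-1/m$ if $|x|\delta\ge m$, and $g(x)\ge1/2$ if $|x|\delta\ge2$.
If $0<|x|\delta<2$, take $k=\lceil2/(|x|\delta)\rceil\le4/(|x|\delta)$. The
inequality $1-\cos ky\le k^2(1-\cos y)$ gives
$g(x)\ge g(kx)/k^2\ge x^2\delta^2/32$. In all cases,
$$
g(x)\ge\Big(1-\frac1m\Big)\min\Big(1,\frac{x^2\delta^2}{4m^2}\Big).
$$
Dividing by $x^2$ and letting $x\to0$ gives the corresponding bound for the mean of
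$G^2/2$ over $I$. Therefore
$$
\int_I\psi(G)\,ds\ge\Big(1-\frac1m\Big)|I|\,h(2m^{14}/p_I).
$$
Now apply Lemma~\ref{cells} with $\Theta(y)=h(4m^{14}/y)\,\II(y\ge\tau/2)$. It
gives
$$
\int_W\psi(G)\,ds\ge\Big(1-\frac2m\Big)\sum_{I\subset W}|I|\,
\Theta\big(\max_I|p|\big).
$$
If $|Z(s_I)|\ge\tau$, then $\max_I|p|\ge|Z(s_I)|/2$. Summing over the windows
completes the proof.
\end{proof}

\section{Lower Bound Estimate}

Let $\Gamma$ be the set of all the points $s_I$, so that $|\Gamma|\le m^{12}$. For
$S\subset\Gamma$, consider the event
$$
\Omega_S=\big\{|Z(a)|\le m^{-13}|B_{S\setminus\{a\}}(a)|
\hbox{ for all }a\in S\big\}.
$$
If $S'\subset S$, then $\Omega_S\subset\Omega_{S'}$.

\begin{lemma}\label{det}
If $S\subset\Gamma$ and $n=|S|\le m$, then
$\PP(\Omega_S)\le(2m^{-13})^ne^{-\cE(S)}$.
\end{lemma}

\begin{proof}
The function $y\mapsto\exp(2y-e^y)$ has integral $1$. Its Fourier transform at
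$\omega$ is Euler's gamma function at $2-i\omega$, which is $O(e^{-|\omega|})$.
So Poisson summation gives, uniformly in $2s_0\le x\le2$,
$$
m^{-3}\sum_{|k|\le m^6}(t_kx)^2e^{-t_kx}=1+O(e^{-m^3}).
$$
Here the omitted terms with $|k|>m^6$ total at most $Ce^{-2m^3+4\lambda}$, because
$y^2e^{-y}\le C\min(y^2,y^{-2})$. Taking $x=a+a'$, we see that the covariance
matrix $\Sigma$ of $(Z(a))_{a\in S}$ differs entrywise by $O(e^{-m^3})$ from
$$
\Sigma_0=\Big(\frac{4aa'}{(a+a')^2}\Big)_{a,a'\in S}.
$$
This is the entrywise square of the correlation matrix $(2\sqrt{aa'}/(a+a'))$,
whose determinant is $e^{-2\cE(S)}$ by Cauchy's identity. Oppenheim's inequality
\cite{HJ} states that $\det(A\circ A')\ge\det A\,\prod_iA'_{ii}$ for the entrywise
product of positive semidefinite matrices. Thus $\det\Sigma_0\ge e^{-2\cE(S)}$.

The spacing of $\Gamma$ gives $\cE(S)\le Cm^2\log m$, and the eigenvalues of
$\Sigma_0$ are at most $m$. So the least of them is at least $\exp(-Cm^2\log m)$.
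It follows that $\Sigma-\frac12\Sigma_0$ is positive definite, and
$\det\Sigma\ge2^{-n}e^{-2\cE(S)}$. The density of $(Z(a))_{a\in S}$ is therefore
at most $\pi^{-n/2}e^{\cE(S)}$. The box defining $\Omega_S$ has volume
$(2m^{-13})^ne^{-2\cE(S)}$, and the lemma follows.
\end{proof}

Almost surely $Z$ has no zero in $\Gamma$. Let $S^*$ be a random subset of $\Gamma$
that maximizes
$$
e^{-\cE(S)}\prod_{a\in S}\frac{m^{-13}}{|Z(a)|}.
$$
Deleting a point cannot increase this quantity, which says that $\Omega_{S^*}$
occurs. Adding a point cannot increase it either, and $B_{S^*}$ vanishes on $S^*$,
so
\begin{equation}\label{fekete}
|Z(s_I)|\ge m^{-13}|B_{S^*}(s_I)|\quad\hbox{for every cell }I .
\end{equation}
If $|S^*|\ge m$, then $\Omega_S$ occurs for some $S$ of size $m$. By
Lemma~\ref{det}, this has probability at most $(2/m)^m\le e^{-m}$.

Suppose now that $\Omega$ occurs and $|S^*|<m$. Let
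$\Theta(y)=h(m^{29}/y)\,\II(y\ge m^{14}\tau)$. Using Lemma~\ref{osc}, then
(\ref{fekete}), and then (\ref{blaschke}), we obtain
\begin{align*}
\int_0^1\psi(G)\,ds
&\ge\Big(1-\frac2m\Big)\sum_I|I|\,\Theta\big(m^{14}|Z(s_I)|\big)\\
&\ge\Big(1-\frac2m\Big)\sum_I|I|\,\Theta\big(6\min_I|B_{S^*}|\big)
\ge\Big(1-\frac3m\Big)\int_{s_0}^1\Theta(|B_{S^*}|)\,ds .
\end{align*}
The last integral differs from $\int_0^1h(m^{29}/|B_{S^*}|)\,ds$ by at most $C$.
Indeed, $[0,s_0]$ contributes at most $s_0h(1)\le1$. On the set where
$|B_{S^*}|<m^{14}\tau$ we have $-\log|B_{S^*}|\ge m^2/2$. Since
$-\int_0^1\log|B_{S^*}|\,ds\le\kappa m$, that set has measure at most $C/m$. By
(\ref{sizes}), the integrand on it is at most $H(m^2/2)\le H(V)=V^2\le Cm$.

Write $J'=J(m^{29})$, so that $J'\le m$. By the definition of $J'$, we have shown
that
$$
\int_0^1\psi(G)\,ds\ge J'-\cE(S^*)-C .
$$
The energy here cancels the energy in Lemma~\ref{det}. Summing over the possible
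values of $S^*$ in (\ref{dual}),
\begin{align*}
e^{-1/2}Q(1)&\le2e^{-m}+\sum_{S\subset\Gamma,\ |S|<m}
e^{C-J'+\cE(S)}\,\PP(\Omega_S)\\
&\le2e^{-m}+e^{C-J'}\sum_{n\ge0}(2/m)^n\le Ce^{-J'} .
\end{align*}
Lemma~\ref{shift} with $x=T=29\log m$, together with (\ref{sizes}), gives
$J\le J'+CJ^{2/3}\log J$. Therefore
$$
-\log\PP(\|Y\|\le1)\ge-\log Q(1)\ge J-CJ^{2/3}\log J .
$$
This completes the proofs of Theorems~\ref{main} and \ref{explicit}.

\section{Examples and Entropy Estimates}

We return to a fixed process and let $\eps\to0$. Implied constants may now depend
on $X$.

\begin{proof}[Proof of Corollary~\ref{rates}]
The assumption means that $h(\eps)\to\infty$. So $J(\eps)\to\infty$ by
(\ref{sizes}), and $-\log Q(\eps)\sim J(\eps)$. For small $\eps$ we have
$h(1)\le L^2$, whence $V\le L$.

(i) Put $k(y)=\log h(e^{-y})$. Since $k(y)\ge k(0)$ for $y\ge0$,
$$
\Psi=\int_0^Lv\,\big(k(L-v)-2\log v\big)_+dv=\int_0^L(L-y)k(y)\,dy+O(L^2\log L).
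$$
The error in Theorem~\ref{explicit} is at most $CV^2\log(2V)=O(L^2\log L)$.

(ii) The function $k$ is nondecreasing, so the last integral lies between
$L^2k(L/2)/8-O(L^2)$ and $L^2k(L)/2$. Also $k(y)\le k(0)+2y$, so the integral is at
most $L^3/3+O(L^2)$. Both assertions now follow from (i).

(iii) For fixed $0<\delta<1$ and $0\le v\le(1-\delta)L$ we have
$h(\eps e^v)\asymp L^a$. For all $v\ge0$ we have $h(\eps e^v)=O(L^a)$. If $a=2$,
these bounds give $\Psi\asymp L^2$. If $a>2$, they give
$\Psi\sim\frac12(a-2)L^2\log L$, so that $\Psi/V^2\to\infty$. In both cases
Theorem~\ref{explicit} gives the claim.

If $a<2$, we start from $J(\eps)\le h(\eps)=o(L^2)$. Take the set $A$ of
Lemma~\ref{shift} for $X/\eps$, with $x=0$ and $T=1$. By Lemma~\ref{count}(ii),
$\int U_A^2=o(L^2)$. So the set $\{U_A>\delta L\}$ has measure $o(1)$, and
$$
(1+o(1))J(\eps)\ge\int_0^{2\lambda}e^{-u}h(\eps e^{U_A(u)})\,du
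\ge(1-o(1))\,h(\eps^{1-\delta}).
$$
Letting $\delta\to0$ shows that $J(\eps)\sim\gamma L^a$.

(iv) Brownian motion gives $\beta=3$. For $\beta<3$, take a symmetric process with
$\sigma=0$, with $\Pi$ carried by $[-1,1]$, and with
$$
\Pi(|x|>r)=\begin{cases}
\gamma|\log r|^\beta,&0<\beta\le2,\\
\gamma\big(\exp(|\log r|^{\beta-2})-1\big),&2<\beta<3,
\end{cases}\qquad0<r\le1 .
$$
Choose $\gamma$ so that $\int x^2\,\Pi(dx)=1$, which gives (\ref{cov}). These tails
vary slowly at $0$, so
$h(r)=2r^{-2}\int_0^ry\,\Pi(|x|>y)\,dy\sim\Pi(|x|>r)$. Apply (iii) if $\beta\le2$
and (i) if $\beta>2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{entropy}]
Here $\|Y\|=Y(0)>0$ almost surely. Choose $K$ such that the event
$\{Y/Y(0)\in\cF,\ Y(0)\le K\}$ has probability $p_0>0$. If $Y(0)\le K$,
$\|Y/Y(0)-f\|\le\eps$ and $j=\lfloor Y(0)/\eps\rfloor$, then
$\|Y-j\eps f\|\le(K+1)\eps$. Hence
$$
p_0\le(K/\eps+1)\,N(\eps,\cF)\,Q((K+1)\eps),
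$$
and Corollary~\ref{rates}(i) gives the lower bound.

For the converse, choose $K$ so that, with probability greater than $p$, we have
$Y(0)\ge1/K$ and $X$ has no jump larger than $K$ in $[0,1]$. Let $X_K$ be $X$ with
all jumps larger than $K$ deleted. Its function $h_K$ satisfies $h_K=h+O(1)$ and
$h_K(r)=O(r^{-2})$ on $(0,\infty)$.

For a large integer $j$, consider the process $X_K(j^5\,\cdot)$ at radius $e^{-j}$.
Its function is $j^5h_K$. So it has $V\le j+O(\log j)$ and, as in the proof of (i),
$\Psi\sim\alpha j^3/6$. By Proposition~\ref{JPsi}, its value of $J$ is asymptotic to
$\alpha j^3/(3\pi^2)$. Now apply Proposition~\ref{cover}, rescaled to radius
$e^{-j}$, with $\theta=j^{-5}$. It gives a union $F_j$ of at most
$\exp((\alpha/(3\pi^2)+o(1))j^3)$ closed balls of radius $e^{-j}/2$, which contains
the Laplace transform of $X_K$ except with probability $O(j^{-2})$.

These probabilities are summable. So for $j_0$ large, $Y$ lies with probability at
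least $p$ in the compact set
$$
\Big\{f\in\bigcap_{j\ge j_0}F_j:\ \|f\|=f(0)\ge1/K\Big\}.
$$
The map $f\mapsto f/f(0)$ is $2K$-Lipschitz on this set, and its image is the
required $\cF$.
\end{proof}

\end{document}
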